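\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,tikz,hyperref}
\usetikzlibrary{positioning,arrows.meta}
\newtheorem{claim}{Claim}[section]
\newtheorem{lemma}[claim]{Lemma}
\newtheorem{assumption}[claim]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[claim]{Definition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\overline{V}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\Tr}{\mathbf{Tr}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\avg}{avg}

\title{Reasoning without Convexity:\\ Polynomial Convergence of Monotone Iterations\\ for Degenerate Isaacs Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chain-of-thought reasoning can be modeled as a sequential decision problem whose continuous value function turns an outcome reward into step-level feedback.
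The Barles--Souganidis theorem says that every monotone, stable and consistent Bellman iteration converges to this value function, but it gives no rate.
Known algebraic rates need a convex equation, uniformly non-degenerate noise, or special structure such as one space dimension.
The general case, which covers two competing players, has remained open.
We resolve it for bounded Lipschitz data on $\R^d$: every monotone, non-expansive iteration with time step $\delta$ and consistency order $\beta$ has error $O(\delta^{\beta/(50(d+3))})$.
Forward and backward hitting times are therefore polynomial in $1/\epsilon$.
The main tool is an effective Jensen--Ishii lemma, in which the ordered pair of second-order jets is valid on balls of polynomial radius.
Its proof lifts a Markov chain to the graph of a nearly harmonic function and applies a Monge--Amp\`ere barrier one dimension higher.
\end{abstract}

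\section{Introduction}
A reasoning model is usually rewarded for its final answer, while training benefits from feedback at every step.
Chitra~\cite{Chitra} proposes to obtain that feedback from a scaling limit.
The chain of thought is a controlled Markov chain, its limit is a controlled diffusion, and the limiting value function $\V$ is the ideal procedure-based reward.
The cost of computing this reward is a \emph{hitting time}: the number of discrete Bellman steps needed to come within $\epsilon$ of $\V$.

\paragraph{Monotone Iterations and Hitting Times.}
The analysis in~\cite{Chitra} rests on an appealing principle: monotonicity, stability and consistency, which give convergence by the theorem of Barles and Souganidis~\cite{BS}, should also give a polynomial hitting time.
The argument offered for it~\cite[Claim 4.3]{Chitra} applies the consistency estimate, which holds for smooth functions, to $\V$ itself.
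In general $\V$ is only Lipschitz, so the principle is left unproved.

\paragraph{One Player and Two Players.}
With a single player, the limit is a Hamilton--Jacobi--Bellman (HJB) equation, which is convex in the derivatives of $\V$.
Averages of supersolutions are then supersolutions, and one can smooth $\V$.
This underlies the error bounds of Krylov~\cite{K00}, Barles and Jakobsen~\cite{BJ}, and Jakobsen, Picarelli and Reisinger~\cite{JPR}.

The principle makes no mention of convexity, however, and the motivating picture in~\cite{Chitra} is one of competing models.
A prover facing an adversarial verifier, or a reward designer guarding against exploitation, solves a max-min problem.
The limit is then an Isaacs equation~\cite{FS}, which is neither convex nor concave, and the averaging argument is lost.
The noise may also be degenerate, since a step need not perturb every coordinate of the state.

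\paragraph{Rates without Convexity.}
First-order equations were treated by Crandall and Lions~\cite{CL}.
For uniformly elliptic equations, Caffarelli and Souganidis~\cite{CS} proved an algebraic rate, extended by Turanova~\cite{Tur} and Krylov~\cite{K15}.
Their exponents come from elliptic regularity theory and depend on the ellipticity ratio, so adding a small viscosity does not yield an algebraic rate for degenerate equations.
In the degenerate second-order case, rates are known in one space dimension~\cite{J04} and when the second player may only stop the game~\cite{BMZ,J06}.
The general degenerate, nonconvex problem is described as largely open in~\cite{GTZ}.

\paragraph{This Paper.}
We prove the principle with neither convexity nor ellipticity.
For every Isaacs equation on $\R^d$ with bounded Lipschitz data, and every monotone iteration of consistency order $\beta$, the error over a fixed horizon and the backward hitting time satisfy
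\begin{align*}
\|V^\delta-\V\|_\infty=O\big(\delta^{\beta/(50(d+3))}\big) &&
\tau^-_\epsilon=O\big(\epsilon^{-50(d+3)/\beta}\big).
\end{align*}
To our knowledge, this is the first algebraic rate for general degenerate Isaacs equations.
Within the uniformly elliptic nonconvex class, it also removes the dependence of the exponent on the ellipticity ratio.

The proof strengthens the basic tool of viscosity theory.
The Jensen--Ishii lemma~\cite{Jensen,CIL} provides quadratic test functions with ordered Hessians, but gives no bound on the size of the neighborhoods where they touch.
A discrete iteration cannot use a neighborhood smaller than its own step.
We show that if the Hessians need only be ordered up to $\epsilon$, the neighborhoods can have radius $\epsilon^{O(d)}$.
This statement involves no equation.
Figure~\ref{fig:flow} shows how it is proved and used.

Several ingredients are borrowed.
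Testing on balls of fixed radius is the idea behind the $\delta$-viscosity solutions of~\cite{CS}.
Our auxiliary operators are variants of the game of Kohn and Serfaty~\cite{KS}.
Differentiating in a parameter and integrating against an occupation measure is Evans' adjoint method~\cite{Evans}.
Monge--Amp\`ere estimates for such measures go back to Aleksandrov and Krylov~\cite{K80}, with discrete versions in~\cite{KT}.
The new step is to apply such an estimate on the \emph{graph} of a derivative of the solution.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=Stealth,node distance=0.55cm,
 bubble/.style={draw,rounded corners=8pt,align=center,font=\footnotesize,inner sep=5pt}]
\node[bubble] (a) {Curvature along\\a Markov chain\\(Claim~\ref{c:curv})};
\node[bubble,right=of a] (b) {Effective\\Jensen lemma\\(Claim~\ref{c:jensen})};
\node[bubble,right=of b] (c) {Effective\\theorem of sums\\(Claim~\ref{c:sums})};
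\node[bubble,right=of c] (d) {Algebraic\\error bound\\(Claim~\ref{c:rate})};
\node[bubble,right=of d] (e) {Polynomial\\hitting times\\(Claim~\ref{c:hit})};
\draw[->] (a)--(b); \draw[->] (b)--(c); \draw[->] (c)--(d); \draw[->] (d)--(e);
\end{tikzpicture}
\caption{Dependencies among the results.}\label{fig:flow}
\end{figure}

\paragraph{Notation.}
\begin{itemize}
\item $B(x,R)$ is a closed Euclidean ball and $\avg_Q f$ is the Lebesgue average of $f$ over $Q$.
\item For symmetric matrices, $\|X\|$ is the operator norm, $\lmin(X)$ is the least eigenvalue, and $X\le Y$ is the semidefinite order.
\item $\|\phi\|_{C^3}$ is the sum of the sup norms of $\phi$ and its derivatives of order at most three.
\item A \emph{quadratic} is a polynomial of degree at most two.
\item $C$ and $c$ are positive constants that may change from line to line. They depend only on the dimension and on the constant $L$ below.
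\end{itemize}

\section{Markov Games and their Scaling Limits}
Two players choose actions $a\in A$ and $a'\in A'$ and steer the diffusion
\[
dX_t=b(X_t,a_t,a'_t)\,dt+\sigma(X_t,a_t,a'_t)\,dW_t
\]
in $\R^d$.
The first player receives a running reward $r$ and an outcome reward $g$, discounted at rate $\gamma$.

\begin{assumption}\label{a:data}
The sets $A,A'$ are compact metric spaces.
The functions $b,\sigma,r$ are continuous, bounded by $L$, and $L$-Lipschitz in the state, with $\sigma$ measured in Frobenius norm.
Moreover $0\le\gamma\le L$ and $G:=1+\|g\|_\infty+\Lip(g)<\infty$.
\end{assumption}
\noindent There is no lower bound on $\sigma\sigma^T$, and both players may control it.

\paragraph{Isaacs Equation.}
With $t$ denoting the time remaining, the value function is the viscosity solution of
\begin{gather}
\partial_t\V+\gamma\V=H(x,\nabla\V,\nabla^2\V),\qquad \V(0,\cdot)=g,\label{eq:isaacs}\\
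H(x,p,X)=\sup_{a\in A}\inf_{a'\in A'}\Big\{r(x,a,a')+b(x,a,a')\cdot p+\tfrac12\Tr\big[\sigma\sigma^T(x,a,a')X\big]\Big\}.\notag
\end{gather}
When $A'$ is a point, this is an HJB equation.
The order of $\sup$ and $\inf$ plays no role below.

\paragraph{Viscosity Solutions.}
We use the following standard facts~\cite{CIL,FS,JK}.
Equation~\eqref{eq:isaacs} has a unique viscosity solution that is bounded and uniformly continuous on each $[0,T]\times\R^d$.
If $\phi$ is smooth and $\V-\phi$ has a local minimum relative to $(0,T]\times\R^d$, then $\partial_t\phi+\gamma\V\ge H(x,\nabla\phi,\nabla^2\phi)$ at that point.
The reverse inequality holds at a local maximum.
For some $C_0=C_0(L)\ge1$,
\begin{equation}\label{eq:reg}
\|\V(t,\cdot)\|_\infty+\Lip\V(t,\cdot)\le CGe^{C_0t},\qquad
|\V(t,x)-\V(t',x)|\le CG|t-t'|^{1/2}\quad(t,t'\le1).
\end{equation}
If $\gamma>0$, the stationary equation $\gamma V=H(x,\nabla V,\nabla^2V)$ has a unique bounded, uniformly continuous viscosity solution $\V_\infty$, and the comparison principle gives
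\begin{equation}\label{eq:stat}
\|\V(t,\cdot)-\V_\infty\|_\infty\le e^{-\gamma t}(G+L/\gamma).
\end{equation}

\subsection{Monotone Bellman Iterations}
For $\delta\in(0,1]$, let $S^\delta\subset\R^d$ be a nonempty set of states, such as a grid or all of $\R^d$.
Let $\T^\delta$ be a self-map of some class of bounded functions on $S^\delta$ that contains the restrictions of all bounded Lipschitz functions.
Write $V^\delta_k=(\T^\delta)^k[g]$.

\begin{assumption}\label{a:scheme}
There is $\beta\in(0,1]$ such that, for every $\delta$:
\begin{enumerate}
\item (Monotone and non-expansive.) If $\phi\le\psi+\eta$ for a constant $\eta\ge0$, then $\T^\delta[\phi]\le\T^\delta[\psi]+\eta$.
\item (Consistent.) Whenever $\|\phi\|_{C^3}<\infty$ and $x\in S^\delta$,
\[
\Big|\frac{\T^\delta[\phi](x)-\phi(x)}{\delta}+\gamma\phi(x)-H(x,\nabla\phi(x),\nabla^2\phi(x))\Big|\le L\delta^\beta(1+\|\phi\|_{C^3}).
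\]
\end{enumerate}
\end{assumption}

\paragraph{Locally Consistent Markov Games.}
The main example is
\[
\T^\delta[\phi](x)=\sup_a\inf_{a'}\Big\{\delta\,r(x,a,a')+e^{-\gamma\delta}\sum_{x'\in S^\delta}P^\delta(x'\mid x,a,a')\,\phi(x')\Big\}.
\]
Suppose the increments have mean $b\delta+O(\delta^{3/2})$, second moment $\sigma\sigma^T\delta+O(\delta^{3/2})$, and third absolute moment $O(\delta^{3/2})$.
Taylor's theorem then gives Assumption~\ref{a:scheme} with $\beta=1/2$, after enlarging $L$.
The kernel need not depend continuously on $x$.
The same computation covers the sub-Gaussian chains of~\cite[Claim 4.1]{Chitra} and the Euler--Maruyama scheme on $\R^d$.

\paragraph{Hitting Times.}
Backward iteration propagates the outcome reward over a fixed horizon $T$.
Forward value iteration approximates the stationary value.
Adapting~\cite{Chitra}, and taking sup norms over the discrete states, we set
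\begin{align*}
\tau^-_\epsilon&=\min\big\{N\ge T:\|V^{T/N}_N-\V(T,\cdot)\|_\infty\le\epsilon\big\},\\
\tau^+_\epsilon&=\min\big\{k:\|V^\delta_k-\V_\infty\|_\infty\le\epsilon\text{ for some }\delta\in(0,1]\big\}.
\end{align*}

\section{Curvature and the Jensen--Ishii Lemma}
This section concerns functions on $\R^n$ and involves no differential equation.
We will later take $n=d+1$.

\subsection{Curvature along a Markov Chain}
Fix a length $\ell>0$.
For $x\in\R^n$, let $Q_x=y+[-3\ell,3\ell]^n$, where $y\in\ell\mathbf{Z}^n$ is obtained by rounding each coordinate of $x$ to a nearest multiple of $\ell$.
Then $B(x,2\ell)\subset Q_x\subset x+[-4\ell,4\ell]^n$.
The \emph{curvature at scale $\ell$} of a bounded Borel function $w$ is
\[
\kappa_w(x)=\ell^{-2}\inf_{\Lambda\text{ affine}}\avg_{Q_x}|w-\Lambda|.
\]
It can be as large as $\ell^{-2}$.
If $w$ is nearly harmonic for a martingale chain, however, the chain spends little time where $\kappa_w$ is large.

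\begin{claim}[Curvature along the Chain]\label{c:curv}
Let $0<\ell\le\nu\le1/4$ and $q=\ell^2/\nu$.
Let $P$ be a Markov kernel on $\R^n$ such that each $P(x,\cdot)$ is absolutely continuous, has mean $x$, is supported in $x+[-4\ell,4\ell]^n$, and dominates $\nu$ times the uniform distribution on that cube.
Let $m_0$ be uniform on $B(0,\ell)$, and let $m=q\sum_{k\ge0}(1-q)^km_0P^k$.
If $|w|\le2$ everywhere and $|Pw-w|\le4q$ almost everywhere, then
\[
\int|x|^2\,dm\le C\nu,\qquad \int_{B(0,1)}\kappa_w^{1/(n+1)}\,dm\le C\nu^{-2}.
\]
\end{claim}
\noindent The proof is in Appendix~\ref{app:curv}.
The number $\nu$ measures ellipticity, and it enters the bound but not the exponent.
This is possible because we integrate against the chain's own occupation measure rather than Lebesgue measure.

\subsection{Touching at a Polynomial Radius}
\begin{definition}
A quadratic $\Pi$ \emph{touches $u$ from above on} $B(x,R)$ if $\Pi\ge u$ on that ball and $\Pi(x)=u(x)$.
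Touching from below is defined with the inequality reversed.
\end{definition}

\begin{claim}[Effective Jensen Lemma]\label{c:jensen}
There is $c_n\in(0,1)$ with the following property.
Let $u\le v$ be bounded $1$-Lipschitz functions on $\R^n$ such that $u(0)=v(0)$, $u+|x|^2/2$ is convex, and $v-|x|^2/2$ is concave.
Let $\epsilon\in(0,1)$ and $R=c_n\epsilon^{4(n+1)}$.
Then there are $x_0,y_0\in B(0,2)$, a quadratic $\Pi$ touching $u$ from above on $B(x_0,R)$, and a quadratic $\Pi'$ touching $v$ from below on $B(y_0,R)$, with
\[
\nabla^2\Pi\le\nabla^2\Pi'+\epsilon I.
\]
\end{claim}
\noindent The proof, in Appendix~\ref{app:jensen}, is by contradiction.
If the two families of Hessians were separated, $u$ would be a subsolution of one Bellman-type operator and $v$ a strict supersolution of another.
The two operators nearly agree on quadratics.
We interpolate between them and follow the fixed point.
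Its derivatives in space and in the interpolation parameter are governed by the \emph{same} Markov chain.
Claim~\ref{c:curv} then shows that the fixed point barely moves, which contradicts $u(0)=v(0)$.

The next result is the form used in comparison arguments.
It is a quantitative version of~\cite[Theorem 3.2]{CIL} for the quadratic penalty.

\begin{claim}[Effective Theorem of Sums]\label{c:sums}
There is $c'_n\in(0,1)$ with the following property.
Let $u,-v:\R^n\to[-\infty,\infty)$ be upper semicontinuous and bounded above, and let $\lambda>0$.
Suppose that $u(x)-v(y)-|x-y|^2/(2\lambda)$ attains a finite global maximum $M$ at $(\hat x,\hat y)$, and put $\hat p=(\hat x-\hat y)/\lambda$.
Let $\epsilon\in(0,1)$, $\rho>0$ and $R=c'_n\rho\,\epsilon^{4(n+1)}$.
Then there are a quadratic $\Pi$ touching $u$ from above on some $B(x_0,R)$ and a quadratic $\Pi'$ touching $v$ from below on some $B(y_0,R)$ such that:
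\begin{enumerate}
\item[(i)] $|x_0-\hat x|,\ |y_0-\hat y|\le\rho$ and $|\nabla\Pi(x_0)-\hat p|,\ |\nabla\Pi'(y_0)-\hat p|\le\rho/\lambda$;
\item[(ii)] $u(x_0)-v(y_0)\ge M-\rho|\hat p|-\rho^2/\lambda$;
\item[(iii)] $X=\nabla^2\Pi$ and $Y=\nabla^2\Pi'$ have norm at most $4/\lambda$, and for all $\xi,\eta\in\R^n$,
\[
X\xi\cdot\xi-Y\eta\cdot\eta\le\frac{2|\xi-\eta|^2+\epsilon(|\xi|^2+|\eta|^2)}{\lambda}.
\]
\end{enumerate}
\end{claim}
\noindent Appendix~\ref{app:sums} deduces this from Claim~\ref{c:jensen}.

\section{Formal Results}
\subsection{Convergence Rate}
Our main result is a quantitative Barles--Souganidis theorem.

\begin{claim}[Algebraic Rate without Convexity or Ellipticity]\label{c:rate}
Under Assumptions~\ref{a:data} and~\ref{a:scheme}, let
\[
\alpha=\frac{\beta}{50(d+3)}.
\]
There is $C=C(d,L)$ such that, for all $\delta\in(0,1]$ and $k\ge0$,
\[
\sup_{x\in S^\delta}|V^\delta_k(x)-\V(k\delta,x)|\le C\,G\,e^{C_0k\delta}\,\delta^\alpha .
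\]
\end{claim}
\noindent The proof is in Appendix~\ref{app:rate}.
It requires no regularity of the discrete values $V^\delta_k$.
In particular, the value of every locally consistent Markov game is within $O(\delta^{1/(100(d+3))})$ of its diffusion limit on a fixed horizon.

\subsection{Forward and Backward Hitting Times}
\begin{claim}[Polynomial Hitting Times]\label{c:hit}
Under Assumptions~\ref{a:data} and~\ref{a:scheme}, as $\epsilon\to0$,
\[
\tau^-_\epsilon=O\big(\epsilon^{-1/\alpha}\big)
\qquad\text{and, if $\gamma>0$,}\qquad
\tau^+_\epsilon=O\big(\epsilon^{-(1+C_0/\gamma)/\alpha}\log(1/\epsilon)\big).
\]
The implied constants depend only on $d,L,\beta,G$ and, respectively, on $T$ or $\gamma$.
\end{claim}
\noindent The proof is in Appendix~\ref{app:hit}.
In any fixed dimension, polynomially many Bellman steps therefore convert a Lipschitz outcome reward into an $\epsilon$-accurate procedure-based reward, even when an adversary shares control of the noise.

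\section{Conclusion and Future Work}
Monotonicity, stability and consistency suffice for an algebraic rate of convergence to the solution of an Isaacs equation with Lipschitz data.
The reason is that the Jensen--Ishii lemma holds at a polynomial radius, where a discrete iteration can use it.

We do not claim that the exponent is sharp, and better ones are known for convex equations.
Our bounds also do not give the $\epsilon^{-2}$ scaling or the dependence on Talagrand's $\gamma_2$ functional proposed in~\cite{Chitra}.
Whether the exponent for games must deteriorate with the dimension remains open.
Since Claim~\ref{c:sums} involves no equation, it may also be useful for boundary value problems and geometric flows.

\appendix
\section{Proof of Claim~\ref{c:curv}}\label{app:curv}
Each step is centered and has squared length at most $16n\ell^2$.
Hence $\int|x|^2dm\le\ell^2+16n\ell^2/q\le C\nu$.

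\paragraph{A Convex Barrier in $\R^{n+1}$.}
List the distinct cubes $Q_x$ with $|x|\le1$ as $Q^1,\dots,Q^N$, where $N\le C\ell^{-n}$.
Let $y_j$ be the center of $Q^j$ and let $\kappa_j$ be the corresponding value of $\kappa_w$.
Put
\[
Z(y)=(y,w(y)),\qquad z_j=\avg_{Q^j}Z\in\R^{n+1}.
\]
The points $z_j$ are distinct, because their first $n$ coordinates are the $y_j$.
Let $D=[0,1]^{n+1}$.
For any $N$ distinct points $z_j$, there are weights $\psi_j\in\R$ such that each cell
\[
D_j=\big\{p\in D:\ p\cdot z_j-\psi_j=\max_i\,(p\cdot z_i-\psi_i)\big\}
\]
has volume $1/N$.
This is the existence theorem for power diagrams with prescribed volumes~\cite{AHA}.
Define the convex function
\[
\Phi(z)=\max_{p\in D}\Big\{p\cdot z-\max_i\,(p\cdot z_i-\psi_i)\Big\}.
\]
At every point it has a supporting affine function with slope in $D$.
By construction,
\begin{equation}\label{eq:subgrad}
\Phi(z_j)=\psi_j,\qquad \Phi(z)\ge\Phi(z_j)+p\cdot(z-z_j)\quad\text{for all }p\in D_j .
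\end{equation}

\paragraph{Curvature Forces a Jensen Gap.}
Let $J_j=\avg_{Q^j}\Phi(Z)-\Phi(z_j)\ge0$, and take $p,p'\in D_j$.
Apply~\eqref{eq:subgrad} with both slopes and use $\max(s,t)=(s+t+|s-t|)/2$.
Since $Z-z_j$ has average zero on $Q^j$,
\[
\avg_{Q^j}\big|(p-p')\cdot(Z-z_j)\big|\le2J_j .
\]
The function inside the absolute value is $(p_{n+1}-p'_{n+1})w$ plus an affine function.
Hence $|p_{n+1}-p'_{n+1}|\,\ell^2\kappa_j\le2J_j$.
If $p_{n+1}=p'_{n+1}$, averaging out all coordinates but the $i$th gives $\frac32\ell\,|p_i-p'_i|\le2J_j$ for each $i\le n$.
For $\kappa_j>0$, Fubini's theorem now yields
\[
c\,\ell^n\le\operatorname{vol}(D_j)\le\frac{2J_j}{\ell^2\kappa_j}\Big(\frac{4J_j}{3\ell}\Big)^n .
\]
Therefore, for every $j$,
\begin{equation}\label{eq:gap}
J_j\ge c\,\ell^2\kappa_j^{1/(n+1)} .
\end{equation}

\paragraph{Summing along the Chain.}
Let $\phi(x)=\Phi(Z(x))-\Phi(0)$, so that $|\phi(x)|\le C(1+|x|)$.
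Fix $x$ with $|Pw(x)-w(x)|\le4q$, and let $\Lambda$ support $\Phi$ at $Z(x)$ with slope in $D$.
Since $P(x,\cdot)$ has mean $x$,
\[
P\phi(x)-\phi(x)\ge\int(\Phi-\Lambda)(Z(y))\,P(x,dy)-4q .
\]
The integrand is nonnegative.
If $|x|\le1$ and $Q_x=Q^j$, then $P(x,\cdot)$ dominates $(3/4)^n\nu$ times the uniform distribution on $Q^j$.
In that case the integral is at least
\[
c\nu\big(\avg_{Q^j}\Phi(Z)-\Lambda(z_j)\big)\ge c\nu J_j .
\]
By~\eqref{eq:gap}, almost everywhere,
\[
P\phi-\phi\ge c\,\nu\ell^2\,\kappa_w^{1/(n+1)}\,\mathbf 1_{B(0,1)}-4q .
\]
The probability measure $m$ is absolutely continuous and satisfies $m=qm_0+(1-q)mP$.
Thus
\[
\int(P\phi-\phi)\,dm=\frac{q}{1-q}\Big(\int\phi\,dm-\int\phi\,dm_0\Big)\le Cq .
\]
The last two displays give $\int_{B(0,1)}\kappa_w^{1/(n+1)}dm\le Cq/(\nu\ell^2)=C\nu^{-2}$. \qed

\section{Proof of Claim~\ref{c:jensen}}\label{app:jensen}
We begin by showing that a function with a nearly affine gradient is nearly quadratic.

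\begin{lemma}\label{l:quad}
There is $C_1=C_1(n)$ such that, for every $2$-Lipschitz $U$ and every $x$, some quadratic $\Pi$ satisfies
\[
\|\nabla^2\Pi\|\le C_1/\ell,\qquad \avg_{Q_x}|U-\Pi|\le C\ell^3\sum_{i=1}^n\kappa_{\partial_iU}(x).
\]
\end{lemma}
\begin{proof}
Use coordinates centered at the center of $Q_x$, and write $\kappa$ for the sum.
Let $p_i+(Ey)_i$ be a best affine approximation of $\partial_iU$ in $L^1(Q_x)$.
Its absolute value has average at most $4$, so the entries of the matrix $E$ are $O(1/\ell)$.
Take a smooth $\psi$ supported in $Q_x$ with $\int\psi=1$ and $|\nabla\psi|\le C\ell^{-n-1}$.
Inserting the affine approximations into the identity $\int(\partial_iU\,\partial_j\psi-\partial_jU\,\partial_i\psi)=0$ gives $|E_{ij}-E_{ji}|\le C\ell\kappa$.
Hence $\Pi_0(y)=p\cdot y+\frac12Ey\cdot y$ satisfies $\avg_{Q_x}|\nabla U-\nabla\Pi_0|\le C\ell^2\kappa$.
By the $L^1$ Poincar\'e inequality, $\Pi_0$ plus a suitable constant is the required quadratic.
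\end{proof}

Let $\nu\in(0,1/4]$, $\ell=\nu^{4(n+1)}$ and $q=\ell^2/\nu$.
Let $\mathcal J^+$ be the set of Hessians of quadratics that touch $u$ from above on some $B(x,\ell/2)$ with $|x|\le2$.
Define $\mathcal J^-$ in the same way for $v$ and touching from below.
Suppose that
\begin{equation}\label{eq:sep}
\lmin(Y-X)<-\epsilon\qquad\text{for all }X\in\mathcal J^+,\ Y\in\mathcal J^- .
\end{equation}
We will show that $\epsilon\le C_*\nu$ for some $C_*=C_*(n)\ge1$.
Then~\eqref{eq:sep} fails for $\nu=\epsilon/(4C_*)$, which proves the claim with $R=\ell/2$.

\paragraph{Step 1: A Separating Function.}
For symmetric $Z$, define $F(Z)=\sup_{X\in\mathcal J^+}\lmin(Z-X)$.
Every $X\in\mathcal J^+$ satisfies $X\ge-I$, by semiconvexity of $u$.
Also $I\in\mathcal J^+$, because $u\le v\le u(0)+p\cdot x+|x|^2/2$ for some $p$.
Hence $|F(0)|\le1$ and $F$ is finite.
It is nondecreasing in the semidefinite order, and
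\begin{equation}\label{eq:F}
F(Z+tI)=F(Z)+t,\qquad F\ge0\text{ on }\mathcal J^+,\qquad F\le-\epsilon\text{ on }\mathcal J^- .
\end{equation}
In particular, $F(X)-F(Y)\ge\lmin(X-Y)$ for all symmetric $X,Y$.

\paragraph{Step 2: An Upper and a Lower Operator.}
Let $\mathcal X$ be a finite set of symmetric matrices that contains $\pm I$ and is $\nu$-dense in $\{\|X\|\le C_1/\ell\}$.
Let $\mathcal M_{\rm all}$ be the set of probability measures on $B(0,\ell)$ with mean zero.
It is compact in the $1$-Wasserstein metric, so we can choose a finite $\mathcal M\subset\mathcal M_{\rm all}$ with two properties:
\begin{itemize}
\item For every $1$-Lipschitz $f$ and $X\in\mathcal X$, the maximum and minimum of $\int(f(z)-\frac12Xz\cdot z)\,d\mu$ over $\mathcal M$ are within $\nu\ell^2/2$ of those over $\mathcal M_{\rm all}$.
\item For all $X,Y\in\mathcal X$, it contains the uniform measure $\mu_{XY}$ on $\{\pm\ell e/2\}$, where $e$ is a unit eigenvector for $\lmin(X-Y)$.
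\end{itemize}
For bounded continuous $U$, let $\widetilde U(x)$ be its average on $B(x,\sqrt\nu\,\ell)$ and $\widehat U(x)$ its average on $x+[-4\ell,4\ell]^n$.
Define
\begin{gather*}
\mathcal Q_{X,\mu}[U](x)=\frac{\ell^2}{8}F(X)+\int\Big(\widetilde U(x+z)-\tfrac12Xz\cdot z\Big)\,d\mu(z),\\
\T^+=\min_{X\in\mathcal X}\max_{\mu\in\mathcal M}\mathcal Q_{X,\mu},\qquad
\T^-=\max_{X\in\mathcal X}\min_{\mu\in\mathcal M}\mathcal Q_{X,\mu},\qquad
\T^\sharp=\min(\T^+,\T^-+\ell^2).
\end{gather*}
These operators are monotone, and they commute with translations and with adding constants.
By Step 1,
\[
\mathcal Q_{X,\mu_{XY}}-\mathcal Q_{Y,\mu_{XY}}=\frac{\ell^2}8\big(F(X)-F(Y)-\lmin(X-Y)\big)\ge0 .
\]
Therefore $\T^-\le\T^\sharp\le\T^+$.

\paragraph{Step 3: Their Action on $u$ and $v$.}
Semiconvexity, semiconcavity and Jensen's inequality give
\begin{equation}\label{eq:avg}
\widetilde u\ge u-\tfrac12\nu\ell^2,\qquad \widetilde v\le v+\tfrac12\nu\ell^2,\qquad
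\widehat u\ge u-C\ell^2,\qquad \widehat v\le v+C\ell^2 .
\end{equation}
Taking $X=-I$ in $\T^-$ and $X=I$ in $\T^+$, and using $|F(\pm I)|\le2$, they also give
\begin{equation}\label{eq:global}
\T^-[u]\ge u-\ell^2,\qquad \T^+[v]\le v+\ell^2\qquad\text{on }\R^n .
\end{equation}

Now fix $|x|\le1$ and $X\in\mathcal X$.
Let $f(z)=u(x+z)-\frac12Xz\cdot z$ on $B(0,\ell)$, and define $s\ge0$ by
\[
\max_{\mu\in\mathcal M_{\rm all}}\int f\,d\mu=u(x)+s\ell^2 .
\]
The left side is the concave envelope of $f$ at the interior point $0$.
So there is $p$ with $f(z)\le u(x)+s\ell^2+p\cdot z$ on $B(0,\ell)$.
For $t>4s$, the function $f(z)-p\cdot z-t|z|^2$ equals $u(x)$ at $0$ and is strictly smaller for $\ell/2\le|z|\le\ell$.
Its maximum is therefore attained at some $|z_0|<\ell/2$.
This gives a quadratic with Hessian $X+2tI$ touching $u$ from above on $B(x+z_0,\ell/2)$.
By~\eqref{eq:F}, $F(X)+2t\ge0$.
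Letting $t\downarrow4s$ gives $F(X)/8+s\ge0$.

The smoothing in~\eqref{eq:avg} and the restriction to $\mathcal M$ each cost at most $\nu\ell^2/2$.
As $X$ was arbitrary, $\T^+[u](x)\ge u(x)-\nu\ell^2$.

For $v$, write the minimum of $\int(v(x+z)-\frac12Xz\cdot z)\,d\mu$ over $\mathcal M_{\rm all}$ as $v(x)-s'\ell^2$.
The same argument gives $X-2tI\in\mathcal J^-$ for $t>4s'$, so $F(X)/8-s'\le-\epsilon/8$.
Hence $\T^-[v](x)\le v(x)-(\epsilon/8-\nu)\ell^2$.

Let $\chi(x)=\min(1,|x|^2)$.
Combining these bounds on $B(0,1)$ with~\eqref{eq:global} and $\T^-\le\T^\sharp\le\T^+$, we obtain on all of $\R^n$
\begin{equation}\label{eq:subsuper}
\T^\sharp[u]\ge u-(\nu+\chi)\ell^2,\qquad \T^-[v]\le v-(\epsilon/8-\nu-2\chi)\ell^2 .
\end{equation}

\paragraph{Step 4: Interpolation.}
For $\theta\in[0,1]$, let
\[
\mathcal B_\theta[U]=qu+(1-q)\Big\{(1-\nu)\big((1-\theta)\T^-[U]+\theta\,\T^\sharp[U]\big)+\nu\widehat U+(4\theta-2)\ell^2\chi\Big\}.
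\]
This map is monotone, and $\mathcal B_\theta[U+t]=\mathcal B_\theta[U]+(1-q)t$ for constants $t$.
It is thus a contraction on bounded continuous functions, with a unique fixed point $U_\theta$.
If $\Lip U\le2$, then $\Lip\mathcal B_\theta[U]\le q+(1-q)(2+4\nu q)\le2$.
Hence $\Lip U_\theta\le2$.
Since $0\le\T^\sharp-\T^-\le\ell^2$, we also have $\|U_\theta-U_{\theta'}\|_\infty\le5\ell^2|\theta-\theta'|/q$.

By~\eqref{eq:avg}, \eqref{eq:subsuper} and $u\le v$,
\[
\mathcal B_1[u]\ge u-(1-q)C\nu\ell^2,\qquad \mathcal B_0[v]\le v-(1-q)(\epsilon/16-C\nu)\ell^2 .
\]
Iterating these inequalities and using $\ell^2/q=\nu$ gives
\[
U_1\ge u-(1-q)C\nu^2,\qquad U_0\le v-(1-q)(\epsilon/16-C\nu)\nu .
\]
On $B(0,\ell)$ we have $v-u\le2\ell\le2\nu^2$.
With $m_0$ uniform on that ball,
\begin{equation}\label{eq:lower}
\int(U_1-U_0)\,dm_0\ge\frac{\epsilon\nu}{32}-C\nu^2 .
\end{equation}

\paragraph{Step 5: Differentiating the Fixed Point.}
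The function $U_\theta(x)$ is Lipschitz in $(\theta,x)$.
Fix bounded Borel versions of its derivatives, with $|\partial_iU_\theta|\le2$.
Each $\mathcal Q_{X,\mu}[U_\theta](x)$ equals a constant plus $\int U_\theta(x+y)k_\mu(y)\,dy$, where $k_\mu$ is a centered probability density on $B(0,2\ell)$.
Its derivatives in $(\theta,x)$ are therefore, almost everywhere, the corresponding averages of the derivatives of $U$.

At each $(\theta,x)$, the value $\T^-[U_\theta](x)$ equals one of the finitely many $\mathcal Q_{X,\mu}[U_\theta](x)$.
The value $\T^\sharp[U_\theta](x)$ equals one of them, possibly plus $\ell^2$.
In each case choose the first match in a fixed ordering, and call its measure $\mu^-(\theta,x)$ or $\mu^\sharp(\theta,x)$, respectively.
Let $P_\theta(x,\cdot)$ be the law of $x+y$, where $y$ has density
\[
(1-\nu)\big((1-\theta)k_{\mu^-}+\theta k_{\mu^\sharp}\big)+\nu\,(8\ell)^{-n}\mathbf 1_{[-4\ell,4\ell]^n}.
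\]
This kernel satisfies the hypotheses of Claim~\ref{c:curv}.

Two Lipschitz functions have the same gradient almost everywhere on the set where they agree.
We may thus differentiate $U_\theta=\mathcal B_\theta[U_\theta]$.
For almost every $\theta$, and then for almost every $x$,
\begin{align}
\partial_iU_\theta&=q\,\partial_iu+(1-q)\big\{P_\theta\,\partial_iU_\theta+(4\theta-2)\ell^2\partial_i\chi\big\},\label{eq:dx}\\
\partial_\theta U_\theta&=(1-q)\big\{P_\theta\,\partial_\theta U_\theta+\ell^2\big((1-\nu)\Delta_\theta+4\chi\big)\big\},\label{eq:dtheta}
\end{align}
where
\[
\Delta_\theta=\min\Big(1,\ \ell^{-2}\big(\T^+[U_\theta]-\T^-[U_\theta]\big)\Big)\in[0,1].
\]
Fix such a $\theta$, and let $m$ be the occupation measure of $P_\theta$ defined in Claim~\ref{c:curv}.
By~\eqref{eq:dx}, $w=\partial_iU_\theta$ satisfies $|P_\theta w-w|\le3q+4\ell^2\le4q$ almost everywhere, so that claim applies to $w$.
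Since $m_0$ and the kernel are absolutely continuous, we may iterate~\eqref{eq:dtheta} to get
\begin{equation}\label{eq:response}
\int\partial_\theta U_\theta\,dm_0\le\nu\int(\Delta_\theta+4\chi)\,dm .
\end{equation}

\paragraph{Step 6: The Fixed Point Barely Moves.}
Fix $|x|\le1$ and put $\kappa=\sum_i\kappa_{\partial_iU_\theta}(x)$.
Take $\Pi$ from Lemma~\ref{l:quad}, and $X\in\mathcal X$ with $\|X-\nabla^2\Pi\|\le\nu$.
For $|z|\le\ell$, the ball $B(x+z,\sqrt\nu\,\ell)$ lies in $Q_x$, so
\[
|\widetilde U_\theta-\widetilde\Pi|(x+z)\le C\nu^{-n/2}\ell^3\kappa .
\]
The difference $\widetilde\Pi-\Pi$ is constant.
Thus, on $B(0,\ell)$, the function $\widetilde U_\theta(x+z)-\frac12Xz\cdot z$ is within $C\nu^{-n/2}\ell^3\kappa+\nu\ell^2/2$ of an affine function of $z$.
An affine function has the same integral against every $\mu\in\mathcal M$.
Hence, at $x$,
\[
\T^+[U_\theta]-\T^-[U_\theta]\le\max_\mu\mathcal Q_{X,\mu}[U_\theta]-\min_\mu\mathcal Q_{X,\mu}[U_\theta]\le\ell^2\big(\nu+C\nu^{-n/2}\ell\kappa\big).
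\]
Use $\min(1,t)\le t^{1/(n+1)}$ inside $B(0,1)$ and $\Delta_\theta\le1=\chi$ outside it.
Since $\ell^{1/(n+1)}=\nu^4$, we get everywhere
\[
\Delta_\theta\le\nu+\chi+C\nu^{7/2}\,\mathbf 1_{B(0,1)}\sum_i\kappa_{\partial_iU_\theta}^{1/(n+1)} .
\]
Claim~\ref{c:curv} gives $\int(\Delta_\theta+4\chi)\,dm\le C\nu+C\nu^{3/2}\le C\nu$.
Integrating~\eqref{eq:response} over $\theta$ yields $\int(U_1-U_0)\,dm_0\le C\nu^2$.
With~\eqref{eq:lower}, this shows $\epsilon\le C_*\nu$. \qed

\section{Proof of Claim~\ref{c:sums}}\label{app:sums}
\paragraph{Regularization.}
Let $\hat z=(\hat x+\hat y)/2$ and
\[
u_1(z)=\max_x\Big\{u(x)-\frac{|x-z|^2}\lambda\Big\}-M,\qquad
v_1(z)=\min_y\Big\{v(y)+\frac{|y-z|^2}\lambda\Big\}.
\]
Then $u_1+|z|^2/\lambda$ is convex and $v_1-|z|^2/\lambda$ is concave.
The inequality $|x-y|^2/2\le|x-z|^2+|y-z|^2$ gives $u_1\le v_1$.
Testing with $\hat x$ and $\hat y$ shows that $u_1(\hat z)=v_1(\hat z)$ and that, for all $\zeta$,
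\begin{equation}\label{eq:squeeze}
\hat p\cdot\zeta-\frac{|\zeta|^2}\lambda\le u_1(\hat z+\zeta)-u_1(\hat z)\le v_1(\hat z+\zeta)-v_1(\hat z)\le\hat p\cdot\zeta+\frac{|\zeta|^2}\lambda .
\end{equation}

\paragraph{Rescaling.}
Put $\rho_1=\rho/20$ and $u_2(\xi)=\lambda\rho_1^{-2}\big(u_1(\hat z+\rho_1\xi)-u_1(\hat z)-\rho_1\hat p\cdot\xi\big)$, and define $v_2$ likewise.
The convex function $u_2+|\xi|^2$ lies between $0$ and $2|\xi|^2$, so its subgradients at $\xi$ have length at most $8|\xi|$.
Hence $|\nabla u_2(\xi)|\le10|\xi|$ wherever the gradient exists, and the same holds for $v_2$.

Take a smooth cutoff $0\le\psi\le1$ that equals $1$ on $B(0,3)$ and vanishes outside $B(0,4)$.
By the product rule for distributions, $\psi u_2/K$ and $\psi v_2/K$ satisfy the hypotheses of Claim~\ref{c:jensen} for some $K=K(n)\ge1$.
Apply that claim with tolerance $\epsilon/K$ and undo the scaling.
With $R_1=c_n\rho_1(\epsilon/K)^{4(n+1)}$, we obtain $z_0,z'_0\in B(\hat z,2\rho_1)$ and quadratics touching $u_1$ from above on $B(z_0,R_1)$ and $v_1$ from below on $B(z'_0,R_1)$.
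Their Hessians $Z,Z'$ satisfy
\[
Z\le Z'+\frac\epsilon\lambda I,\qquad Z\ge-\frac2\lambda I,\qquad Z'\le\frac2\lambda I .
\]
A semiconvex function is differentiable where a quadratic touches it from above.
So the gradient $p$ of the first quadratic at $z_0$ equals $\nabla u_1(z_0)$, and $|p-\hat p|\le20\rho_1/\lambda=\rho/\lambda$.
The same bound holds for the gradient $p'$ of the second at $z'_0$.

\paragraph{Return to $u$ and $v$.}
Let $x_0$ attain the maximum defining $u_1(z_0)$.
Then $p=2(x_0-z_0)/\lambda$.
Since $\hat p=2(\hat x-\hat z)/\lambda$, we get $|x_0-\hat x|\le12\rho_1\le\rho$.
For $|\zeta|\le R_1$ and any $\xi$,
\begin{align*}
u(x_0+\xi)&\le M+u_1(z_0+\zeta)+\frac{|x_0-z_0+\xi-\zeta|^2}\lambda\\
&\le u(x_0)+p\cdot\xi+\frac12\Big(Z\zeta\cdot\zeta+\frac4\lambda|\xi-\zeta|^2\Big).
\end{align*}
The bracket is minimized over $\R^n$ at $\zeta=(I+\lambda Z/4)^{-1}\xi$, which has length at most $2|\xi|$.
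The minimum is $X\xi\cdot\xi$, where $X=Z(I+\lambda Z/4)^{-1}$ has norm at most $4/\lambda$.
Hence $\Pi(x_0+\xi)=u(x_0)+p\cdot\xi+\frac12X\xi\cdot\xi$ touches $u$ from above on $B(x_0,R)$, with $R=R_1/2$.

Symmetrically, we obtain $y_0$ and $\Pi'$, with gradient $p'$ at $y_0$ and Hessian given by $Y\eta\cdot\eta=\max_\zeta\{Z'\zeta\cdot\zeta-\frac4\lambda|\eta-\zeta|^2\}$.
This proves (i).
Choosing $\zeta=(\xi+\eta)/2$ in both extremal formulas proves (iii).
Finally, $u(x_0)-v(y_0)\ge M+u_1(z_0)-v_1(z'_0)$, and~\eqref{eq:squeeze} gives (ii). \qed

\section{Proof of Claim~\ref{c:rate}}\label{app:rate}
\paragraph{Reductions.}
It suffices to prove the bound $CG\delta^\alpha$ for $k\delta\le1$.
Indeed, split a longer run into blocks of $\lfloor1/\delta\rfloor$ steps, and apply this bound with datum $\V(t_j,\cdot)$ at the start $t_j$ of each block.
By non-expansiveness the errors add, and by~\eqref{eq:reg} their sum is at most $\sum_jCGe^{C_0t_j}\delta^\alpha\le CGe^{C_0k\delta}\delta^\alpha$.

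Replacing $g$, $r$ and $\T^\delta[\phi]$ by $g/G$, $r/G$ and $\T^\delta[G\phi]/G$ preserves the assumptions.
So assume $\|g\|_\infty+\Lip(g)\le1$.
We only bound $V^\delta_k-\V$ from above.
The other bound follows by applying the argument to $-g$, $-\T^\delta[-\phi]$ and $-H(x,-p,-X)$, which exchanges $\sup$ and $\inf$.

Put $h=\delta^\alpha$, so that $\delta\le\delta^\beta=h^{50d+150}$.
Consistency at $\phi=0$ and non-expansiveness give $\|V^\delta_k\|_\infty\le C$ for $k\delta\le1$.
We may therefore assume that $h$ is smaller than any given constant depending on $d$ and $L$.

\paragraph{The Initial Layer.}
Let $g_h$ be a mollification of $g$ at scale $h$.
It satisfies $\|g_h-g\|_\infty\le h$, $\|\nabla^2g_h\|\le C/h$ and $\|g_h\|_{C^3}\le C/h^2$.
Consistency gives $\|\T^\delta[g_h]-g_h\|_\infty\le C\delta/h$, and so
\begin{equation}\label{eq:layer}
\|V^\delta_k-g\|_\infty\le C(h+k\delta/h).
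\end{equation}

\paragraph{Doubling the Variables.}
Consider the function on $\R^{1+d}$ that equals $V^\delta_k(x)$ at $(k\delta,x)$ for $0\le k\delta\le1$ and $x\in S^\delta$, and equals $-\infty$ elsewhere.
Let $W$ be its upper semicontinuous envelope.
Let $K$ be a large constant to be chosen, and assume $Kh\le1$.
For $\omega\in(0,h^2]$, put
\[
u(t,x)=W(t,x)-Kht-\omega|x|^2 .
\]
Let $v=\V$ on $[0,1]\times\R^d$ and $v=+\infty$ elsewhere.
With $\lambda=h^3$, the function $u(s)-v(s')-|s-s'|^2/(2\lambda)$ attains its maximum $M$ at some $\hat s=(\hat t,\hat x)$, $\hat s'=(\hat t',\hat y)$.
We show that $M\le Kh$.
Taking $s=s'$ and letting $\omega\to0$ then gives $V^\delta_k-\V(k\delta,\cdot)\le2Kh$, as required.

Suppose that $M>Kh$.
All constants $C$ below are independent of $K$ and $\omega$.
Since $M>0$, we have $\omega|\hat x|^2\le C$.
Compare the maximum with the values obtained by moving $\hat y$ to $\hat x$, or $\hat t'$ to $\hat t$.
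By~\eqref{eq:reg},
\[
|\hat x-\hat y|\le C\lambda=Ch^3,\qquad |\hat t-\hat t'|\le C\lambda^{2/3}=Ch^2 .
\]
So $\hat p=(\hat s-\hat s')/\lambda$ has length at most $C/h$, and its spatial part has length at most $C$.
If $\min(\hat t,\hat t')\le h^2$, then~\eqref{eq:reg} and~\eqref{eq:layer} give $M\le Ch$, which is false for large $K$.
Hence $\hat t,\hat t'>h^2$.

Apply Claim~\ref{c:sums} with $n=d+1$ and $\epsilon=\rho=h^4$.
We obtain quadratics $\Pi,\Pi'$ touching at $s_0=(t_0,x_0)$ and $s'_0=(t'_0,y_0)$ on balls of radius
\[
R=c\,h^{16d+36}.
\]
For small $h$, we have $2\delta\le R\le h^3$ and $\delta^\beta R^{-3}\le h$.
By (i), $t_0,t'_0>0$, so $t_0=k\delta$ with $k\ge1$.
By (ii), $W(s_0)\ge\V(s'_0)$.
Write $(\pi,p)$ and $(\pi',p')$ for the time and space parts of $\nabla\Pi(s_0)$ and $\nabla\Pi'(s'_0)$.
Write $X$ and $Y$ for the spatial blocks of the Hessians.
Since $\V$ is a viscosity solution,
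\begin{equation}\label{eq:super}
\pi'+\gamma\V(s'_0)\ge H(y_0,p',Y).
\end{equation}

\paragraph{Testing the Iteration.}
The quadratic $\Pi_1=\Pi+Kht+\omega|x|^2$ touches $W$ from above on $B(s_0,R)$.
On that ball, its first and second derivatives are bounded by $Ch^{-3}\le C/R$, and so $|\Pi_1|\le C$.
Let $0\le\psi\le1$ be a smooth cutoff at scale $R$, equal to $1$ on $B(x_0,R/4)$ and supported in $B(x_0,R/2)$.
Set
\[
\phi=\psi\,\Pi_1(t_0-\delta,\cdot)+(1-\psi)\,\|V^\delta_{k-1}\|_\infty .
\]
Then $V^\delta_{k-1}\le\phi$ on $S^\delta$ and $\|\phi\|_{C^3}\le CR^{-3}$.
This is where the lower bound on $R$ is needed.
Assumption~\ref{a:scheme} and $\delta^\beta R^{-3}\le h$ give
\[
V^\delta_k\le\phi+\delta\big(H(\cdot,\nabla\phi,\nabla^2\phi)-\gamma\phi\big)+C\delta h\qquad\text{on }S^\delta .
\]
The right side is continuous, so its value at $x_0$ also bounds $W(s_0)=\Pi_1(s_0)$.

Subtract $\phi(x_0)=\Pi_1(t_0-\delta,x_0)$ and divide by $\delta$.
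Replacing the difference quotient by $\partial_t\Pi_1(s_0)$, and $t_0-\delta$ by $t_0$ in the other terms, costs at most $C\delta h^{-3}\le Ch$.
Removing the derivatives of $\omega|x|^2$ from $H$ costs at most $C\omega(1+|x_0|)\le C\sqrt\omega\le Ch$.
Thus
\begin{equation}\label{eq:sub}
\pi+Kh+\gamma W(s_0)\le H(x_0,p,X)+Ch .
\end{equation}

\paragraph{Comparison.}
By (i), we have $|\pi-\pi'|\le2h$, $|p-p'|\le2h$, $|p|\le C$ and $|x_0-y_0|\le Ch^3$.
Fix $(a,a')$.
Apply (iii) to corresponding columns of $\sigma(x_0,a,a')$ and $\sigma(y_0,a,a')$, extended by a zero time component, and sum over the columns:
\[
\Tr[\sigma\sigma^T(x_0,a,a')X]-\Tr[\sigma\sigma^T(y_0,a,a')Y]\le\frac{2L^2\big(|x_0-y_0|^2+h^4\big)}{h^3}\le Ch .
\]
The reward and drift terms in $H$ also differ by at most $Ch$, uniformly in $(a,a')$.
Hence $H(x_0,p,X)-H(y_0,p',Y)\le Ch$.
Subtracting~\eqref{eq:super} from~\eqref{eq:sub} and using $W(s_0)\ge\V(s'_0)$ gives $Kh\le Ch$.
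This is a contradiction for large $K$. \qed

\section{Proof of Claim~\ref{c:hit}}\label{app:hit}
For backward iteration, Claim~\ref{c:rate} bounds the error after $N\ge T$ steps by $CGe^{C_0T}(T/N)^\alpha$.
This is at most $\epsilon$ once $N\ge T(CGe^{C_0T}/\epsilon)^{1/\alpha}$.

For forward iteration, let $t=\gamma^{-1}\log\big(2(G+L/\gamma)/\epsilon\big)$ and $k=\lceil t/\delta\rceil$.
By~\eqref{eq:stat} and Claim~\ref{c:rate},
\[
\|V^\delta_k-\V_\infty\|_\infty\le\epsilon/2+CGe^{C_0(t+1)}\delta^\alpha .
\]
The second term equals $\epsilon/2$ for some $\delta=\Theta\big(\epsilon^{(1+C_0/\gamma)/\alpha}\big)$, and then $k$ satisfies the stated bound. \qed

\end{document}
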